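# The Heavy-Traffic Delay of Data Aggregation Trees with Fixed Link Rates, up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the delay that a rate allocation induces on a data aggregation tree. We use the model of Su, Gao, Yang and Cao, in which sources sample independently, readings with equal timestamps are merged, and a node waits for all its children before forwarding. For links served at fixed rates, we determine the heavy-traffic limit of the mean delay up to a universal constant factor. The result holds for every tree, all sampling probabilities, and every division of the spare capacity. It is a sum of three explicit terms, one of which is the value of a convex program. For $N$ identical sources with aggregate rate at most $1/2$ and spare capacity $\Delta\to0$ on each link, the delay of every tree lies between the orders $\Delta^{-1}\log N$ and $\Delta^{-1}\log^{5/2}N$, and both are attained. The analysis also extends the Gaussian form of the Leighton–Shor matching estimate to an arbitrary finite set of levels.

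**Categories and Subject Descriptors:** C.2.1 [Network Architecture and Design]: Wireless communication; G.3 [Probability and Statistics]: Queueing theory

**General Terms:** Performance, Theory

**Keywords:** Data Aggregation, Rate Allocation, Delay, Heavy Traffic, Last-Passage Percolation

## 1. INTRODUCTION

Su, Gao, Yang and Cao [1] formulated rate allocation for data aggregation as a utility maximization problem. Their nodes obey a *data availability constraint*: a timestamp is forwarded only after every child has delivered that timestamp or a later one. This rule minimizes traffic, but it can keep a link idle while packets wait behind it. Utility maximization, meanwhile, pushes links toward saturation, where lost time is hard to recover. Delay appears in [1] only in a simulation of one tree. We therefore ask: "*Given an aggregation tree and a nearly saturated rate allocation, how long does the sink wait for its data?*"

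The customary estimate adds up the delays that the links of a route would have in isolation. Two features of aggregation make this estimate wrong by unbounded factors, in opposite directions.

**Challenge I: Waiting is passed on.** A late packet in one branch stalls the links between it and the sink. A nearly saturated link then needs a long time to make up for the stall. Two congested links can in this way produce a delay far larger than the sum of their separate delays.

**Challenge II: The links share their randomness.** Consecutive links carry almost the same timestamps, so a burst that has queued at one link need not queue again in full at the next. On a line of $N$ identical sources with equal spare capacities, the additive estimate of the heavy-traffic coefficient has order $N$. We show that the true order is $\log^{5/2}N$.

We first express the delay as a last-passage time and take its heavy-traffic limit. We then cut the tree into chains of links with comparable loads, estimate each chain through a convex program, and combine the chains without losing any factor that depends on the tree. The outcome is Theorem 1. Throughout, link rates are fixed in time, and the heavy-traffic limit is taken with the tree held fixed.

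Section 2 reviews earlier work. Sections 3 and 4 give the model and the main theorem. Section 5 derives the limit problem, which Sections 6 and 7 bound from above and below. Section 8 discusses the result, Section 9 evaluates it on specific trees, and Section 10 concludes.

## 2. RELATED WORK

The traffic model and the waiting rule come from [1]. A similar rule governs conservative distributed simulation [2]. Minimum-latency aggregation scheduling, as in [3], concerns a single round of readings and involves no stochastic queueing.

Additive delay estimates go back to Kleinrock [4]. For trees without aggregation, comparison with exponential service times gives rigorous upper bounds [5]. Tandems of $H$ nodes with dependent traffic can have delays of order $H\log H$ [6]. For fork-join networks, stability conditions and stochastic bounds [7] and Brownian limits [8] are known. Writing a tandem delay as a last-passage time is also standard [9]. To our knowledge, none of this work determines the delay of an aggregation tree within a factor independent of the tree.

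Our limit problem is related to up-right matching, whose rate $\sqrt n\log^{3/4}n$ is due to Shor [10], Leighton and Shor [11], and Rhee and Talagrand [12]. The analogous rate for evenly spaced discrete levels arises in bin packing [13]. Otto, Palmieri and Wagner [14] obtain exact asymptotics for a homogeneous Gaussian model of this kind. Baslingker, Spivak and Virág [15] determine last-passage values up to constants for a different model, with i.i.d. lattice weights. Our problem has arbitrary levels, arbitrary drifts, and branching.

The majorizing measure theorem [16] characterizes any Gaussian supremum by an optimization over its whole index set, which here consists of all trajectories. Our formula needs only one variable per link. Its dyadic form resembles criteria for the convergence of orthogonal series [17]. We borrow the multiscale perturbation in Lemma 6 from [10], and the coding argument in Section 6.2 is a form of chaining [16].

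## 3. SYSTEM MODEL

### 3.1 Traffic Model

Consider a finite tree rooted at the sink, with sources at the leaves. Link $f$ is *downstream* of link $e$, and $e$ is *upstream* of $f$, if $f$ lies between $e$ and the sink. An *antichain* is a set of links none of which is downstream of another.

At each integer time, each source samples with its own probability in $(0,1)$, independently of everything else. A link *carries* timestamp $\tau$ if some source that routes through it samples at $\tau$. Link $e$ thus carries a given timestamp with probability $x_e$, where $1-x_e$ is the product of the non-sampling probabilities of its sources.

### 3.2 Service Model

Link $e$ has a fixed rate $r_e\in(x_e,\infty]$ and an unlimited buffer. It sends one packet for each timestamp it carries, in timestamp order, and each transmission takes time $1/r_e$. A source releases a packet when it samples. An aggregation node releases packet $\tau$ once every child has delivered a packet with timestamp at least $\tau$. Released packets are sent as soon as the link is free.

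*Definition 1.* The **delay** of timestamp $\tau$ is the time from $\tau$ until the sink has received a packet with timestamp at least $\tau$ from each of its children. Its stationary mean $D$ is obtained by starting the system empty at time $-n$ and letting $n\to\infty$.

## 4. PROBLEM FORMULATION

### 4.1 Terminology

**Heavy traffic.** Fix the tree and the sampling probabilities. Let the rates depend on a parameter $\eta\downarrow0$ so that the idle fractions $\iota_e=1-x_e/r_e$ satisfy
$$\iota_e/\eta\longrightarrow\varepsilon_e\in(0,\infty].$$
Link $e$ is *critical* if $\varepsilon_e<\infty$. We assume that some link is critical.

**Level and scale.** For a critical link, define its *level* $v_e$ and its *scale* $g_e$ by
$$v_e=\frac{1-x_e}{x_e},\qquad g_e=\frac{v_e}{\varepsilon_e}.$$
In isolation, the link would have mean delay asymptotic to $g_e/(2\eta)$.

**Path.** A path $P$ is the set of critical links on a source-to-sink route, when this set is nonempty. We list it starting from the sink, so its levels are nondecreasing. Put $\varepsilon(P)=\min_{e\in P}\varepsilon_e$.

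**Dyadic intervals.** Octave $k\in\mathbb Z$ is the interval $[2^k,2^{k+1})$. A dyadic interval is an octave or is obtained from one by repeated halving. It is *occupied* by a set of links if it contains the level of one of them.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants, and $c,C$ denote positive universal constants.

### 4.2 Three Sources of Delay

**Branching.** Let $w(s)$ be the largest size of an antichain of critical links with $g_e\ge s$. Define
$$\Psi=\sup_{s>0}\ s\ln(1+w(s)).$$

**Memory.** With $\max\emptyset=0$, define
$$\Theta(P)=\sum_{j\ge0}\max\{g_e:\ e\in P,\ \varepsilon_e\ge2^j\varepsilon(P)\}.$$

**Chaining.** With $I$ ranging over the dyadic intervals occupied by $P$, define
$$\Phi(P)=\inf\Big\{\sum_I\frac{|I|}{\sigma_I}:\ \sigma_I>0,\ \ \sum_{I\ni v_e}\sigma_I^2\le\varepsilon_e^2\ \text{ for all }e\in P\Big\}.\tag{1}$$

We also use $\Phi$ for subsets of paths. It is monotone under inclusion and additive over octaves. Program (1) resembles an additive delay estimate in which a share $|I|$ of the traffic variance receives spare capacity $\sigma_I$. The difference is that the shares of spare capacity add in squares.

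### 4.3 Main Result

**Theorem 1.** In the model of Section 3 and the regime of Section 4.1, the limit of $\eta D$ exists, and
$$\lim_{\eta\downarrow0}\eta D\ \asymp\ F:=\Psi+\max_P\big(\Theta(P)+\Phi(P)\big).$$
The constants do not depend on the tree, the sampling probabilities, or the numbers $\varepsilon_e$.

Sections 5–7 give the proof.

## 5. THE LIMIT PROBLEM

### 5.1 Passage to the Limit

Give the critical links jointly Gaussian Brownian motions $B_e$. The covariance of $B_e$ and $B_f$ per unit time is $v_f$ if $f$ equals $e$ or is downstream of it, and zero if the two links are incomparable. Along one path we may write $B_e(t)=W([0,t]\times[0,v_e])$, where $W$ is planar white noise.

A *trajectory* consists of a path $P=(e_1,\dots,e_k)$ and durations $\nu_e\ge0$, $e\in P$. With $t_0=0$ and $t_i=\nu_{e_1}+\dots+\nu_{e_i}$, its *gain* and *cost* are
$$X(\nu)=\sum_i\big(B_{e_i}(t_i)-B_{e_i}(t_{i-1})\big),\qquad \varepsilon\cdot\nu=\sum_{e\in P}\varepsilon_e\nu_e.$$
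Let $Z=\sup\,[X(\nu)-\varepsilon\cdot\nu]$, taken over all trajectories.

**Theorem 2.** $\eta D\to\mathbb EZ<\infty$.

PROOF. Let $n_e(\tau)$ be the first timestamp at least $\tau$ that $e$ carries. Let $A_e(\tau)$ and $R_e(\tau)$ be the times at which this packet is released and finishes crossing $e$. Let $N_e[\tau',\tau)$ count the carried timestamps in $[\tau',\tau)$. The single-server recursion gives
$$R_e(\tau)=\max_{\tau'\le\tau}\Big[A_e(\tau')+\frac{N_e[\tau',\tau)+1}{r_e}\Big].$$
For a source link, $A_e(\tau)=n_e(\tau)$. For any other link, $A_e(\tau)=\max_fR_f(\tau)$ over its children $f$, because $n_f(n_e(\tau))=n_f(\tau)$.

Put $M_e(t)=N_e[-t,0)/x_e-t$. Unrolling the recursion shows that the delay of timestamp $0$ is the maximum of
$$\sum_{i=1}^k\Big[(1-\iota_{e_i})\big(M_{e_i}(t_i)-M_{e_i}(t_{i-1})\big)-\iota_{e_i}(t_i-t_{i-1})+\frac1{r_{e_i}}\Big]+\big(n_{e_k}(-t_k)+t_k\big)\tag{2}$$
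over all routes $e_1,\dots,e_k$ and integers $0=t_0\le\dots\le t_k$. The vector $(M_e)$ is a centered random walk with bounded steps. If $f$ equals $e$ or is downstream of it, the step covariance is $(x_e-x_ex_f)/(x_ex_f)=v_f$. Incomparable links have independent steps.

Multiply (2) by $\eta$ and first restrict to $t_k\le K/\eta^2$. By Donsker's theorem, we may couple the walks so that $\eta M_e(\lfloor t/\eta^2\rfloor)$ converges uniformly on $[0,K]$ to Brownian motion. The last term of (2) is geometric for each $t_k$, so its scaled maximum vanishes in probability. The terms $\eta/r_e$ also vanish. In a maximizer, the scaled time spent on a noncritical link tends to zero, since $\iota_e/\eta\to\infty$. By uniform continuity, deleting that time does not affect the limit. Hence the restricted maximum converges in law to $Z$ restricted to total duration at most $K$.

For $\eta^2t_k\le2^{j+1}$, $j\ge0$, the scaled terms other than the drift are bounded by a variable $Y_j$ with $\mathbb EY_j^4=O(4^j)$. This follows from Doob's inequality and a union bound for the geometric terms. In this paragraph the constants may depend on the instance, but not on small $\eta$. The restricted maxima are therefore uniformly integrable. For $\eta^2t_k\ge2^j$, the scaled drift is at most $-a2^j$ for some $a>0$, and
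$$\mathbb E(Y_j-a2^j)^+\le\mathbb EY_j^4/(a2^j)^3=O(2^{-j}).$$
So the restriction changes the mean by $O(1/K)$, uniformly in $\eta$. Let $K\to\infty$. □

### 5.2 Tools

We use two published facts about centered Gaussian processes $X,Y$ and a deterministic function $\mu$. They extend from finite index sets to our continuous processes by monotone convergence.

**(G1)** (Sudakov–Fernique; see [18].) If $\mathbb E(X_u-X_{u'})^2\le\mathbb E(Y_u-Y_{u'})^2$ for all $u,u'$, then $\mathbb E\sup(X+\mu)\le\mathbb E\sup(Y+\mu)$.

**(G2)** $\ \mathbb E\exp\sup_u\big(X_u-\tfrac12\operatorname{Var}X_u+\mu_u\big)\le\exp\mathbb E\sup_u(X_u+\mu_u)$.

For a standard Gaussian vector $G$, the inequality of [19] states that $\mathbb E\exp\inf_y[\varphi(y)+|G-y|^2/2]\le\exp\mathbb E\varphi(G)$. Taking $\varphi$ to be a maximum of affine functions gives (G2). See also [20].

The critical links form a forest under the downstream relation. A *block* is a connected component of the links of this forest whose levels lie in one octave.

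**Lemma 1.** Every block is a chain. If $f$ has its level in octave $k$ and $k'\ge k$, then fewer than $2^{k'-k+1}$ blocks of octave $k'$ contain $f$ or lie upstream of it.

PROOF. We have $1+1/v_e=1/(1-x_e)$, and the links of an antichain have disjoint sets of sources. So an antichain at or upstream of $f$ satisfies $\prod_e(1+1/v_e)\le1+1/v_f$, which gives $\sum_e1/v_e\le1/v_f\le2^{-k}$. Each link of octave $k'$ contributes more than $2^{-k'-1}$ to this sum. Distinct blocks of one octave are incomparable, which proves the count. The case $k'=k$ excludes two incomparable links in one block. □

A path thus meets a block in an initial segment, and it meets at most one block of each octave.

For a chain $b$ in octave $k$, we may multiply levels and drifts by $2^{-k}$ and times by $2^k$. This preserves $g_e$, $\Phi(b)$, costs, and the law of the gains. We call this *normalizing* the octave to $[1,2)$. For a vector $m$ indexed by $b$, write $m(I)=\sum_{v_e\in I}m_e$ and $|m|=\sum_em_e$.

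**Lemma 2.** For a chain $b$ in one octave, there is $m\ge0$ with $m(I)>0$ on all occupied intervals, such that $\sigma_I=(|I|/m(I))^{1/3}$ is optimal in (1). Writing $\gamma_I=|I|^{2/3}m(I)^{1/3}=|I|/\sigma_I=\sigma_I^2m(I)$, we have
$$\Phi(b)=\sum_I\gamma_I=\sum_e\varepsilon_e^2m_e\ \ge\ \tfrac12\max_{e\in b}g_e.\tag{3}$$

PROOF. Maximize the concave function $3\sum_I|I|^{2/3}m(I)^{1/3}-\sum_e\varepsilon_e^2m_e$ over $m\ge0$. The series converges because at most $|b|$ intervals of each length are occupied, and the function tends to $-\infty$ as $|m|\to\infty$. At a maximizer, the right derivative in each $m_e$ is nonpositive. This gives $m(I)>0$ and the feasibility of $\sigma$. Scaling $m$ gives $\sum\gamma_I=\sum\varepsilon_e^2m_e$.

For any $m'\ge0$ and any feasible $\sigma'$, Hölder's inequality gives
$$\sum_I|I|^{2/3}m'(I)^{1/3}\le\Big(\sum_I\frac{|I|}{\sigma'_I}\Big)^{2/3}\Big(\sum_e\varepsilon_e^2m'_e\Big)^{1/3}.\tag{4}$$
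Taking $m'=m$ proves optimality. The octave alone contributes at least $2^k/\varepsilon_e\ge g_e/2$ to (1). □

With this $\sigma$, put $a_I=(\sum_{J\supseteq I}\sigma_J^2)^{1/2}$. Then $a_I\le\varepsilon_e$ whenever $v_e\in I$.

## 6. UPPER BOUND VIA BLOCK DECOMPOSITION

### 6.1 One Block

Let $X(t,\nu)$ denote the gain of a trajectory started at time $t$.

**Lemma 3.** Let $b$ be a chain in octave $k$ with all $g_e\le2s$. Let $t$ range over an interval of length $s^22^{-k}$, and $\nu$ over all duration vectors on $b$. Then, for a universal $C_0$,
$$\mathbb E\exp\Big(\frac1{4s}\sup_{t,\nu}\big[X(t,\nu)-\tfrac12\varepsilon\cdot\nu\big]\Big)\le\exp\big(C_0(1+\Phi(b)/s)\big).$$

PROOF. Normalize the octave, take $t\in[0,s^2]$, and use $m,\sigma,\gamma$ from Lemma 2.

*Step 1: coordinates.* For an occupied $I$ with halves $I_0,I_1$, let
$$d_I=\nu(I_0)-\nu(I)\,m(I_0)/m(I).$$
This is zero unless both halves are occupied, which happens for finitely many $I$. As measures on the levels,
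$$\nu=|\nu|\frac m{|m|}+\sum_Id_I\Big(\frac{m|_{I_0}}{m(I_0)}-\frac{m|_{I_1}}{m(I_1)}\Big),$$
with the sum over those $I$. The distribution function of each bracket is bounded by $1$ and vanishes outside $I$.

The gain $X(t,\nu)$ is the white noise of a region whose section at height $u\in[0,2)$ is the time interval from $t+\nu([0,u))$ to $t+|\nu|$. The area of a symmetric difference therefore gives
$$\mathbb E\big(X(t,\nu)-X(t',\nu')\big)^2\le4|t-t'|+3\big||\nu|-|\nu'|\big|+\sum_I|I|\,|d_I-d'_I|.$$
By (G1), we may replace $X$ by
$$Y=\beta'(4t)+\beta''(3|\nu|)+\sum_I\beta_I(|I|d_I),$$
where the $\beta$'s are independent two-sided standard Brownian motions.

*Step 2: a deterministic inequality.* We claim that every $\nu\ge0$ satisfies
$$\sum_I\gamma_I^{-1/3}\big(|I||d_I|\big)^{2/3}\le2\Phi(b)+3\,\varepsilon\cdot\nu.\tag{5}$$
Let $H(I)=\sqrt{m(I)\nu(I)}$ and $E_I=H(I)-H(I_0)-H(I_1)\ge0$. When $\nu(I)>0$, apply the inequality $1-\sqrt{pq}-\sqrt{(1-p)(1-q)}\ge(p-q)^2/2$ with $p=m(I_0)/m(I)$ and $q=\nu(I_0)/\nu(I)$. It gives $d_I^2\le2E_I\,\nu(I)^{3/2}m(I)^{-1/2}$, which also holds when $\nu(I)=0$. Since $|I|^2/\gamma_I=\sigma_I^4m(I)$,
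$$\frac{|I|^2d_I^2}{\gamma_I}\le2\,\big(a_I^{3/2}E_I\big)\,\gamma_I^{1/2}\Big(\frac{\sigma_I^2\nu(I)}{a_I}\Big)^{3/2}.$$
Take cube roots and use the weighted AM–GM inequality. The $I$th term of (5) is at most
$$a_I^{3/2}E_I+\gamma_I+\sigma_I^2\nu(I)/a_I.$$

The middle terms sum to $\Phi(b)$. For the last terms, $\sigma_I^2/a_I$ is at most twice the increase of $a$ from the parent of $I$ to $I$, where $a=0$ above the octave. So they sum to at most $2\,\varepsilon\cdot\nu$.

For the first terms, fix $y>0$. The family $\{I:a_I>y\}$ is closed under passing to occupied subintervals. The sum of $E_I$ over it therefore telescopes to at most the sum of $H(I)$ over its maximal members. Every link with level in such a member has $\varepsilon_e>y$, and $\sqrt y\,H(I)\le(y\,m(I)+\nu(I))/2$. Hence
$$\sum_Ia_I^{3/2}E_I=\frac32\int_0^\infty\!\sqrt y\sum_{a_I>y}E_I\,dy\le\frac34\int_0^\infty\!\sum_{\varepsilon_e>y}(ym_e+\nu_e)\,dy=\frac38\Phi(b)+\frac34\,\varepsilon\cdot\nu.$$
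This proves (5).

*Step 3: separate maximization.* By (5) and $\varepsilon_e\ge1/(2s)$,
$$\tfrac14\,\varepsilon\cdot\nu\ \ge\ \frac{|\nu|}{16s}+\frac1{24}\sum_I\gamma_I^{-1/3}(|I||d_I|)^{2/3}-\frac{\Phi(b)}{12}.$$
Now maximize each term of $Y$ separately. The first two terms contribute $O(s)$ in expectation. Brownian scaling gives
$$\mathbb E\sup_y\big[\beta_I(y)-\tfrac1{24}\gamma_I^{-1/3}|y|^{2/3}\big]=C\gamma_I,$$
where $C$ is finite because $2/3>1/2$. Thus $\mathbb E\sup[X-\tfrac14\varepsilon\cdot\nu]\lesssim s+\Phi(b)$.

Finally, $\operatorname{Var}X(t,\nu)=\sum v_e\nu_e\le2s\,\varepsilon\cdot\nu$. Apply (G2) to $X/(4s)$ with $\mu=-\varepsilon\cdot\nu/(16s)$. □

### 6.2 The Whole Tree

**Theorem 3.** $\mathbb EZ\lesssim F$.

PROOF. Give each block its own independent white noise. The variances of the gains are unchanged and their covariances can only decrease. By (G1), it suffices to bound this modified model.

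*Step 1: local variables.* Let $s$ range over the integer powers of two. For a block $b$ meeting a path $P$, put $g_b=\max_{e\in b\cap P}g_e$. Say that $b$ has *class $s$ on $P$* if $s\le g_b<2s$. By (3),
$$\sum_bg_b\le2\Phi(P).\tag{6}$$

Let $b$ be a block of octave $k$, and let $i\ge0$ and $q\ge1$ be integers. Take the longest initial segment of $b$ on which all $g_e<2s$ and $\Phi\le qs$. Let $U(b,s,i,q)$ be the supremum of $X(t,\nu)-\frac12\varepsilon\cdot\nu$ on that segment, with $t$ in the $i$th *cell* $[is^22^{-k},(i+1)s^22^{-k})$. It is zero if the segment is empty. Define
$$\xi(b,s,i)=\sup_{q\ge1}\Big[\frac{U(b,s,i,q)}{4s}-(C_0+1)(1+q)\Big].$$
Lemma 3 gives $\mathbb E\exp\xi\le1$. Variables belonging to different blocks are independent.

Fix a trajectory on $P$ with cost $K=\varepsilon\cdot\nu$. For a block $b$ of class $s$, let $i_b$ be the cell in which the trajectory enters $b$. Taking $q=\lceil\Phi(b\cap P)/s\rceil$ and using (6), we get
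$$X-K\le C\Phi(P)-\frac K2+4\sum_ss\sum_{b\text{ of class }s}\xi(b,s,i_b).\tag{7}$$

*Step 2: encoding one class.* Suppose that class $s$ occurs on $P$, in blocks $b_1,\dots,b_n$ with octaves $k_1<\dots<k_n$ and cells $i_1,\dots,i_n$. We describe this list by a sequence of choices. A choice among $M$ options has length $\ln M$. A choice of an integer $i\ge0$ has length $\ln((i+1)(i+2))$. The total lengths $\ell$ of all descriptions then satisfy $\sum\exp(-\ell)\le1$.

Let $s^*$ be the largest class on $P$, and for $s\le s^*$ let
$$J_s=\max\{\lfloor\log_2(\varepsilon_e/\varepsilon(P))\rfloor:\ e\in P,\ g_e\ge s\}.$$
Exchanging the order of summation gives
$$\sum_{s\le s^*}s(1+J_s)\le2\Theta(P).\tag{8}$$
The octave $k$ of any link of $P$ with $g_e\ge s$ satisfies $2^k>s\,\varepsilon(P)/2$. Each $b_j\cap P$ contains a link with $s\le g_e<2s$, so
$$2^{k_j}\le4s\,2^{J_s}\varepsilon(P).\tag{9}$$
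In particular, $k_j-k\le J_s+3$ for every such $k$.

The description has three parts.

(a) Give $\log_2(s^*/s)$ and the first link $f$ of $P$ with $g_f\ge s^*$. The possible links $f$ form an antichain, so choosing $f$ has length at most $\ln w(s^*)\le\Psi/s^*$.

(b) Give the block $b^*$, defined as $b_n$ or the block of $f$, whichever is further upstream. Add one bit saying whether $b^*$ has class $s$. By Lemma 1, this has length $O(1+J_s)$. The path is now known up to its entry into $b^*$, so $b_1,\dots,b_n$ are determined.

(c) Give $i_1$ and the integers $i_{j+1}-2^{k_{j+1}-k_j}i_j$, which are nonnegative because the cells are nested. The total duration is at most $K/\varepsilon(P)$, so (9) gives $i_1\le4\cdot2^{J_s}K/s$. Put $V_b=\sum_{e\in b\cap P}v_e\nu_e$. All levels from $b_j$ onward are at least $2^{k_j}$, so
$$i_{j+1}-2^{k_{j+1}-k_j}i_j\le2^{k_{j+1}-k_j}\Big(1+\sum_bV_b/s^2\Big),$$
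where $b$ runs over the blocks of $P$ from $b_j$ up to, but excluding, $b_{j+1}$.

Writing $n_s$ for $n$ and using $k_n-k_1\le J_s+3$, the total length satisfies
$$\ell_s\lesssim\frac\Psi{s^*}+\ln\frac{2s^*}s+J_s+n_s+\ln\Big(1+\frac Ks\Big)+\sum_b\ln\Big(1+\frac{V_b}{s^2}\Big).$$
Multiply by $s$ and sum over the classes on $P$. By (6) and (8), the first four terms contribute $O(F)$. The fifth contributes at most $\sum_{s\le s^*}\sqrt{sK}\lesssim\sqrt{FK}$. For the sixth, $\sum_ss\ln(1+V/s^2)\lesssim\sqrt V$. Moreover, $V_b$ is at most $g_b$ times the cost incurred in $b$, so Cauchy–Schwarz and (6) give $\sum_b\sqrt{V_b}\le\sqrt{2FK}$. Therefore
$$\sum_ss\,\ell_s\lesssim F+\sqrt{FK}.\tag{10}$$

*Step 3: union bound.* For each $s$, let $\Lambda_s$ be the positive part of the supremum of $\sum_j\xi(b_j,s,i_j)-\ell$ over all descriptions. The blocks in one description are distinct, so independence gives $\mathbb E\Lambda_s\le\sum\exp(-\ell)\le1$. By (7) and (10), every trajectory satisfies
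$$X-K\le CF+C\sqrt{FK}-\frac K2+4\sum_{s\le\max_eg_e}s\Lambda_s.$$
The first three terms total at most $O(F)$, whatever the value of $K$. The last term does not depend on the trajectory and has mean at most $8\max_eg_e\lesssim\Psi$. □

## 7. LOWER BOUND

### 7.1 The Branching Term

**Lemma 4.** $\mathbb EZ\ge\max_eg_e/2$ and $\mathbb EZ\ge\Psi/2$.

PROOF. A trajectory may spend all its time on one link, and $\sup_t[B_e(t)-\varepsilon_et]$ is exponential with mean $g_e/2$. On an antichain these variables are independent. The maximum of $n$ independent exponentials with means at least $s/2$ has mean at least $(s/2)\ln(1+n)$. □

### 7.2 The Memory Term

**Lemma 5.** $\mathbb EZ\gtrsim\Theta(P)$ for every path $P$.

PROOF. Let $f_0,\dots,f_n\in P$ have strictly increasing levels $v_i$, drifts $\varepsilon_i$ and scales $g_i$. Suppose that $\rho_i=\varepsilon_i/\varepsilon_{i-1}\ge2$ for all $i\ge1$. We first show that
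$$\sum_{i\ge1}g_i\ln\rho_i\lesssim\mathbb EZ.\tag{11}$$

The processes $\beta_0=B_{f_0}$ and $\beta_i=B_{f_i}-B_{f_{i-1}}$ are independent Brownian motions. Set $T_0=0$. From time $T_{i-1}$, inspect consecutive windows of length $\theta_i$ until the increment of $\beta_i$ falls in the top $1/\rho_i$ fraction of its distribution. Call the successful window $[S_i,T_i]$. The trajectory moves from $f_{i-1}$ to $f_i$ at time $S_i$ and ends at $T_n$. Its gain is
$$\beta_0(T_n)+\sum_{i\ge1}\big(\beta_i(T_n)-\beta_i(S_i)\big).$$

Each $T_i$ is a stopping time with finite mean. So $\beta_0(T_n)$ and $\beta_i(T_n)-\beta_i(T_i)$ have mean zero. The successful window has mean increment at least $c\sqrt{(v_i-v_{i-1})\theta_i\ln\rho_i}$. The mean cost between $T_{i-1}$ and $T_i$ is $(\rho_i-1)\theta_i\varepsilon_{i-1}+\theta_i\varepsilon_i\le2\theta_i\varepsilon_i$. Optimizing each $\theta_i$ gives
$$\mathbb EZ\gtrsim\sum_{i\ge1}\Big(g_i-\frac{g_{i-1}}{\rho_i}\Big)\ln\rho_i\ \ge\ \frac13\sum_{i\ge1}g_i\ln\rho_i-g_0,$$
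where we used $(\ln\rho)/\rho\le0.4$ and $\ln\rho_i\ge\ln2$. With Lemma 4, this proves (11).

Now let $f_0$ minimize $\varepsilon_e$ on $P$, and put $j(e)=\lfloor\log_2(\varepsilon_e/\varepsilon(P))\rfloor$. Links with $j(e)\le1$ contribute at most $2\max_eg_e$ to $\Theta(P)$. Split the other links by the parity of $j(e)$, and fix one parity. Scan its links by increasing $j(e)$, breaking ties by decreasing level. Keep a link if its level exceeds those of $f_0$ and of all links kept so far.

This yields $f_0,f_1,\dots,f_n$, whose indices $j_i=j(f_i)$ increase by at least $2$ at each step. Hence (11) applies to every subsequence that starts with $f_0$, and each $\ln\rho$ is at least a constant times the corresponding increase in $j$.

Every link $e$ of this parity has some $f_i$ with $j_i\le j(e)$ and $v_i\ge v_e$, so $g_e\le2g_i2^{j_i-j(e)}$. The contribution of this parity to $\Theta(P)$ is therefore at most
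$$2\sum_ig_i+2\sum_{j\ge0}\max\{g_i:j_i\ge j\}.$$
The first sum is $O(\mathbb EZ)$ by (11) and Lemma 4. For the second, apply them to $f_0$ followed by those $f_i$ whose scale exceeds all later scales. □

### 7.3 The Chaining Term

**Lemma 6.** Let $b$ be a chain in one octave, and let $g=\max_{e\in b}g_e$. There is a deterministic $\theta\ge0$ such that
$$\mathbb E\sup_{|\nu|=\theta}\,[X(\nu)-\varepsilon\cdot\nu]\ge c\,\Phi(b)-Cg.$$

PROOF. Normalize the octave, use Lemma 2, and write $\Phi=\Phi(b)$. If $\Phi\le1000g$, take $\theta=0$. Assume otherwise.

*Step 1: a sparse family of balanced intervals.* In an occupied $I$, pair the first quarter with the third, and the second with the fourth. Let $(Q_I,Q'_I)$ be the pair that maximizes $\mu_I=\min(m(Q_I),m(Q'_I))$, and put $\gamma'_I=|I|^{2/3}\mu_I^{1/3}$. The cube roots of the two larger masses, one from each pair, sum to at most $2^{2/3}m(I)^{1/3}$. Hence
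$$\sum_{Q\text{ quarter of }I}\gamma_Q\le\tfrac23\gamma_I+\gamma'_I.$$
Since $\varepsilon_e\ge1/g$, (3) gives $|m|\le g^2\Phi$. So the octave and its two halves contribute at most $2(g^2\Phi)^{1/3}\le\Phi/50$ to $\sum\gamma_I$. Summing the display over $I$ gives $\sum\gamma'_I\ge0.3\,\Phi$.

Call $I$ *balanced* if $\mu_I\ge m(I)/1000$. There are finitely many balanced intervals, and the others contribute at most $\Phi/10$ to $\sum\gamma'_I$. Group the balanced intervals by $\log_2|I|$ modulo $30$. Some group $\mathcal F$ satisfies $\sum_{\mathcal F}\gamma'_I\ge\Phi/150$.

Put $\delta_I=|I|^{1/3}\mu_I^{2/3}$, so that $|I|\delta_I=\gamma_I'^2$. If $J\subset I$ are in $\mathcal F$ and $|J|=2^{-30i}|I|$, then
$$\delta_J\le100\cdot2^{-10i}\delta_I,\qquad\text{where }\ \sum_{i\ge1}100\cdot2^{-10i}<\tfrac1{10}.\tag{12}$$

*Step 2: trajectories.* For $I\in\mathcal F$, let $\psi_I=\mathbf 1_{Q_I}/m(Q_I)-\mathbf 1_{Q'_I}/m(Q'_I)$. Then $|\delta_I\psi_I|\le10\sigma_I$. Call $z\in\{-1,0,1\}^{\mathcal F}$ *admissible* if $|\sum_Iz_I\delta_I\psi_I(v_e)|\le30\varepsilon_e$ for all $e$. For such $z$ and a constant $\kappa>0$, set
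$$\nu^z_e=\kappa m_e\Big(30\varepsilon_e+\sum_Iz_I\delta_I\psi_I(v_e)\Big)\ge0.$$
All these trajectories have the same total duration $\theta$, and each costs at most $60\kappa\Phi$.

Let $L_I$ be the distribution function of the signed measure $\psi_Im$. It lies in $[0,1]$, vanishes outside $I$, and equals $1$ on the quarter between $Q_I$ and $Q'_I$. We have
$$\mathbb E\big(X(\nu^z)-X(\nu^{z'})\big)^2=\kappa\int\Big|\sum_I(z_I-z'_I)\delta_IL_I(u)\Big|\,du.$$
Consider a maximal $I$ with $z_I\ne z'_I$. By (12), the integrand is at least $0.8\,\delta_I$ on a quarter of $I$. Also by (12), $\sum_{J\in\mathcal F,\,J\subseteq I}|J|\delta_J\le1.1\,|I|\delta_I$. These maximal intervals are disjoint, so
$$\mathbb E\big(X(\nu^z)-X(\nu^{z'})\big)^2\ge\frac\kappa{25}\sum_I(z_I-z'_I)^2\gamma_I'^2.$$
With independent standard normals $G_I$, (G1) gives
$$\mathbb E\max_zX(\nu^z)\ge\frac{\sqrt\kappa}5\,\mathbb E\max_z\sum_Iz_I\gamma'_IG_I,$$
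where both maxima are over admissible $z$.

*Step 3: choosing signs.* Process $\mathcal F$ from long intervals to short ones. The function $p_I=\sum_{J\supsetneq I}z_J\delta_J\psi_J$ is constant on $I$. Set $z_I=\operatorname{sign}G_I$ if $|p_I|\le20a_I$ there, and $z_I=0$ otherwise.

The resulting $z$ is admissible. Indeed, the smallest $I\ni v_e$ with $z_I\neq0$ bounds the sum at $v_e$ by $20a_I+10\sigma_I\le30\varepsilon_e$.

The value $p_I$ is a sum of martingale differences, has variance at most $100a_I^2$, and is independent of $G_I$. Chebyshev's inequality gives $\mathbb E z_IG_I\ge\frac34\sqrt{2/\pi}>\frac12$. Consequently
$$\mathbb E\max_z\,[X(\nu^z)-\varepsilon\cdot\nu^z]\ge\Big(\frac{\sqrt\kappa}{1500}-60\kappa\Big)\Phi.$$
A small universal $\kappa$ completes the proof. □

PROOF OF THEOREM 1. Fix a path $P$, and concatenate the trajectories of Lemma 6 over the chains $b\cap P$. Their total durations are deterministic and the noise has stationary increments, so
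$$\mathbb EZ\ge c\,\Phi(P)-C\sum_bg_b.$$
In each block choose a link attaining $g_b$. Chosen links with the same index $j(e)$ lie in different octaves and have drifts within a factor of $2$. Their scales therefore sum to at most $8$ times the largest one. Thus $\sum_bg_b\le8\Theta(P)$, and Lemma 5 gives $\mathbb EZ\gtrsim\Phi(P)$. With Lemmas 4 and 5, this shows $\mathbb EZ\gtrsim F$. Theorems 2 and 3 finish the proof. □

## 8. DISCUSSIONS

### 8.1 Monotone Paths on Arbitrary Levels

For a finite nonempty set $S\subset[1,2)$, let $\omega(S)$ be the expected maximum of the white noise under the graph of a nondecreasing function $[0,1]\to S$. This is the Gaussian discrepancy behind up-right matching when one coordinate has an arbitrary finite distribution. Let $\Phi(S)$ be given by (1) with all $\varepsilon_e=1$.

**Theorem 4.** For every such $S$, $\ 1+\omega(S)^2\asymp\Phi(S)$.

PROOF. Lemmas 3 and 6 use only the white-noise representation, so they apply to any $S$. By scaling, $\mathbb E\sup_{|\nu|=\theta}[X(\nu)-|\nu|]=\sqrt\theta\,\omega(S)-\theta$. The maximum of this over $\theta$ is $\omega(S)^2/4$. Lemma 3 with $s=1$ and Jensen's inequality bound it by $C(1+\Phi(S))$, and $\Phi(S)\ge1$. Lemma 6 bounds it below by $c\,\Phi(S)-C$. □

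For $h$ evenly spaced levels, Lemma 7 below recovers the classical order $\omega(S)\asymp\log^{3/4}h$ as $h\to\infty$.

### 8.2 Scope

Theorem 1 concerns the coefficient of $1/\eta$. At a fixed load, (2) also contains the transmission times and the wait for the next sample, and these may dominate on a large tree. We treat each link as a server running at its allocated rate. A scheduler that reacts to queue lengths can move spare capacity between links, and our theorem does not cover it. We have not tried to optimize the constants.

## 9. PERFORMANCE EVALUATION

We now evaluate the formula analytically. None of its three terms can be dropped.

- Attach $N$ sources directly to the sink, each with $g_e=1$. Then $\Psi=\ln(1+N)$, while $\Theta$ and $\Phi$ are bounded.
- Take only two critical links, on one route, with $(v,\varepsilon)=(1,1)$ and $(R,R)$, where $R\ge2$. Both have scale $1$, so $\Psi$ and $\Phi$ are bounded, yet $\Theta=1+\lfloor\log_2R\rfloor$. This is the effect described in Challenge I.
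- On the line, treated below, $\Phi$ dominates.

**Lemma 7.** Let $b$ be a chain with $h$ distinct levels in octave $k$.

(i) If all $g_e\le g$, then $\Phi(b)\lesssim g\ln^{3/2}(1+h)$.

(ii) If all $g_e\ge g$ and the distinct levels are at least $2^k/(Kh)$ apart, then $\Phi(b)\gtrsim g\ln^{3/2}(1+h)/(K+1)$.

PROOF. Normalize the octave. For (i), let $n=\lceil\log_2(1+h)\rceil$. Take $\sigma_I=1/(g\sqrt{2n})$ when $|I|>2^{-n}$, and $\sigma_I=2^{-i/2}/(2g)$ when $|I|=2^{-n-i}$, $i\ge0$. This is feasible because $\varepsilon_e\ge1/g$. At most $h$ intervals of each length are occupied, so the objective is $O(gn^{3/2})$.

For (ii), apply (4) with mass $1/h$ on each level. An interval with $|I|\ge1/h$ has mass at most $(K+1)|I|$. So each of these $1+\lfloor\log_2h\rfloor$ lengths contributes at least $(K+1)^{-2/3}$ to the left side of (4). Finally, use $\varepsilon_e\le2/g$. □

For the rest of this section, there are $N\ge2$ sources with a common probability $x$, and $1-(1-x)^N\le1/2$. The *line* is the tree in which link $1$ is a source link and, for $2\le j\le N$, link $j$ aggregates link $j-1$ with one new source link.

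**Theorem 5.** Let $r_e=x_e+\Delta$ on every link. For every tree on these sources,
$$\ln N\ \lesssim\ \lim_{\Delta\downarrow0}\Delta D\ \lesssim\ \ln^{5/2}N.$$
The complete binary tree attains the lower order, and the line attains the upper order.

PROOF. With $\eta=\Delta$, we have $\varepsilon_e=1/x_e$ and $g_e=1-x_e\in[\frac12,1]$. Hence $\Psi\asymp\ln N$. The drifts differ by a factor of at most $N$, so $\Theta(P)\lesssim\ln N$.

Put $\lambda=-\ln(1-x)$. A link serving $j$ sources has level $v(j)=1/(\exp(j\lambda)-1)$. Since $N\lambda\le\ln2$,
$$v(j)\asymp\frac1{j\lambda},\qquad v(j)-v(j+1)\asymp\frac1{j^2\lambda}.\tag{13}$$
The levels thus occupy $O(\ln N)$ octaves, and Lemma 7(i) gives $\Phi(P)\lesssim\ln^{5/2}N$. In the complete binary tree, each octave contains $O(1)$ levels, so $\Phi(P)\lesssim\ln N$.

On the line, consider the links with $M\le j<2M$, where $M$ is a power of two between $\sqrt N$ and $N/2$. By (13), a constant fraction of them lie in one octave and satisfy Lemma 7(ii) with $K=O(1)$. Each octave arises from $O(1)$ values of $M$. So the longest path has $\Phi\gtrsim\ln^{5/2}N$ for large $N$. For bounded $N$, the term $\Psi$ suffices. □

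An unequal division of the spare capacity saves exactly one logarithm on the line.

**Theorem 6.** On the line, let $r_e=x_e+\alpha_e\Delta$ with fixed $\alpha_e>0$ and $\sum_e\alpha_e\le N$. Then
$$\inf_\alpha\ \lim_{\Delta\downarrow0}\Delta D\asymp\ln^{3/2}N.$$

PROOF. Here $g_e=(1-x_e)/\alpha_e$. Among the links with $N/2\le j\le N$, at least $N/4$ have $\alpha_e\le4$, and so $g_e\ge1/8$. A constant fraction of these lie in one octave. Lemma 7(ii) and (13) give the lower bound.

For the upper bound, take $\alpha_e=1/2$ on source links and $\alpha_e=\frac14\sqrt{N/j}$ on link $j\ge2$. These sum to at most $N$. All scales are at most $4$ and the ratios of drifts are polynomial in $N$, so $\Psi+\Theta(P)\lesssim\ln N$. The largest scales of the aggregation links in successive octaves decrease geometrically, and the source links lie in a single octave. Lemma 7(i) now gives $\Phi(P)\lesssim\ln^{3/2}N$. □

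## 10. CONCLUSIONS

For independent sampling and fixed link rates, we determined the heavy-traffic mean delay under the data availability constraint up to a universal factor, on every aggregation tree. The delay has three sources: the slowest of many branches, the slow recovery of nearly saturated links, and the accumulation of small differences between links with similar loads. For identical sources with aggregate rate at most $1/2$ and equal spare capacities, the choice of tree changes the heavy-traffic coefficient by a factor of at most order $\log^{3/2}N$, and this is sharp. A comparable formula for queue-driven scheduling remains open.
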